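# A Simpler FPTAS for the Restricted Subset-Sums Ratio Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ positive integers, the *subset-sums ratio* problem asks for two disjoint nonempty subsets whose sums have a ratio as close to 1 as possible. Nanongkai [Inf. Process. Lett. 2013] gave a fully polynomial-time approximation scheme (FPTAS) for a restricted version, in which the largest element of each subset is prescribed. We prove his theorem with one loop and two short lemmas, using no rounded instance and no case analysis. The algorithm groups partial solutions by the approximate difference of their sums. From each group it keeps one solution, chosen so that the whole error can be charged to the subset that contains the largest number. It uses $O(n^3/\epsilon)$ arithmetic operations, and a small change gives the same bound for the unrestricted problem.

## 1 Introduction

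This note concerns the problem below. We write $w(S)=\sum_{i\in S}a_i$.

**Subset-sums ratio problem** The input is a list of $n\ge 2$ positive integers $a_1\le\dots\le a_n$. The task is to minimize $w(S_1)/w(S_2)$ over disjoint nonempty sets $S_1,S_2\subseteq\{1,\dots,n\}$ with $w(S_1)\ge w(S_2)$.

The problem is due to Woeginger and Yu [1], who showed that it is NP-hard and approximable within a factor of 1.324. Bazgan, Santha and Tuza [2] found the first FPTAS, and Nanongkai [3] found a simpler one. Later work improved the running time [4, 5, 6], down to Bringmann's $O(n/\epsilon^{0.9386})$, and treated variants of the problem [7, 8]. Among these proofs, Nanongkai's appears to remain the simplest. It goes through the following problem, which solves the original one when all $p$ and $q$ are tried.

**Restricted subset-sums ratio problem** The input also contains indices $1\le p<q\le n$, and a solution must satisfy $\{\max S_1,\max S_2\}=\{p,q\}$.

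We give a new proof of the main theorem of [3], with an explicit bound in place of $\mathrm{poly}(n,1/\epsilon)$.

**Theorem 1.** *For every $0<\epsilon\le1$, the restricted subset-sums ratio problem can be approximated within a factor of $1+\epsilon$ in $O(n^3/\epsilon)$ time.*

As usual, time counts arithmetic operations, including taking floors. For rational $\epsilon$, all numbers involved have length polynomial in that of the input, so the algorithm is also an FPTAS in the bit model.

The proof in [3] rounds the input at a scale proportional to $a_p$, so that the error is small compared with *both* sums. This scale is too fine when $a_q$ is much larger than $a_p$, so that case needs its own argument. In the remaining case, the rounded instance is solved exactly with a table indexed by both sums, and three lemmas transfer ratios between the two instances. The dynamic programs in [4, 7, 8] use the same scale and also treat large numbers separately.

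Our observation is that the error only has to be small compared with *one* sum, that of the set containing $q$. We choose between partial solutions with nearly equal differences by keeping the one whose *other* set is heavier. Up to a small change in the sum that contains $a_q$, this adds the same nonnegative amount to both sums, which cannot worsen their ratio. We can therefore work at a scale proportional to $a_q$, where every instance has only polynomially many distinguishable differences.

The tools are known. Keeping one state of a dynamic program per interval is the classical trimming technique [9, 10, 11]. Melissinos and Pagourtzis [4], whose work is closest to ours, index a table by the difference of the two sums and observe that larger sums are better when the differences are equal. Kanellopoulos et al. [8] resolve such ties by the sum of the set containing $p$, as we do. Both papers apply the rule to exactly equal differences in an instance rounded at the scale of $a_p$. What we add is its use for unequal differences at the scale of $a_q$, justified by Lemma 4.

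Section 2 describes an exhaustive search, and Section 3 trims it to prove Theorem 1. Section 4 shows that the original problem can be handled without trying all $p$ and $q$.

## 2 Exponential Time Algorithm

We name the two sets by their largest elements rather than by their sums. A pair $(A,B)$ of disjoint sets is *feasible* if $\max A=p$ and $\max B=q$. Its *gap* is $d(A,B)=w(B)-w(A)$, which may be negative. Its *ratio* is $R(w(A),w(B))$, where for $x,y>0$

$$R(x,y)=\max\left(\frac xy,\frac yx\right)=1+\frac{|x-y|}{\min(x,y)}.\tag{1}$$

The restricted problem asks for a feasible pair of least ratio, with the heavier set reported as $S_1$.

To list the feasible pairs, start from $E_0=\{(\{p\},\{q\})\}$ and perform one round for each $i\in\{1,\dots,q-1\}\setminus\{p\}$. The round *extends* the list, replacing each pair $(A,B)$ by the results of the following moves:

$$(A,B),\qquad (A,B\cup\{i\}),\qquad\text{and, if } i<p,\quad (A\cup\{i\},B).\tag{2}$$

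Let $E_t$ be the list after $t$ rounds. Every pair produced is feasible, and the last list $E_{q-2}$ contains all feasible pairs.

## 3 FPTAS

Algorithm 1 is the same search with one extra line.

---

**Algorithm 1** FPTAS for the restricted problem

```
Let δ = ε·a_q/n and L = {({p}, {q})}.
for each i in {1, ..., q−1} \ {p} do
    Extend L by the moves (2).
    Trim L: among the pairs with the same value of ⌊d(A,B)/δ⌋,
            keep only one, with the largest w(A).
end for
return a pair in L of least ratio
```

---

Every gap lies in $[-na_q,na_q]$, so $\lfloor d(A,B)/\delta\rfloor$ takes at most $2n^2/\epsilon+2$ values. We trim using an array indexed by these values. A pair is stored as its two sums, its last move, and a pointer to the pair it came from. Each round then takes $O(n^2/\epsilon)$ time, for a total of $O(n^3/\epsilon)$. The output is feasible, so Theorem 1 follows from the next statement.

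**Theorem 2.** *The pair returned by Algorithm 1 has ratio at most $1+\epsilon$ times the least ratio of a feasible pair.*

Say that $(A,B)$ *covers* $(A^*,B^*)$ *with error* $e$ if

$$w(A)\ge w(A^*)\qquad\text{and}\qquad |d(A,B)-d(A^*,B^*)|\le e.$$

The first lemma shows that trimming leaves a cover of every pair. The second shows that a cover is almost as good as the pair itself.

**Lemma 3.** *After $t$ rounds, every pair in $E_t$ is covered with error $t\delta$ by a pair in $L$.*

*Proof.* For $t=0$ we have $L=E_0$. For $t>0$, a pair $P\in E_t$ arises by some move from a pair $Q\in E_{t-1}$. By induction, at the start of round $t$ the list $L$ contains a cover of $Q$ with error $(t-1)\delta$. The extension step applies the same move to this cover, changing $w(A)$ and the gap by the same amounts as for $Q$. The result therefore covers $P$ with error $(t-1)\delta$. If trimming discards it, the pair kept in its place has no smaller $w(A)$, and their gaps differ by less than $\delta$. ∎

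**Lemma 4.** *Suppose that $(A,B)$ covers $(A^*,B^*)$ with error $\epsilon a_q$, where $A^*\ne\emptyset$ and $q\in B\cap B^*$. Then the ratio of $(A,B)$ is at most $1+\epsilon$ times that of $(A^*,B^*)$.*

*Proof.* Let $x,y,x^*,y^*$ be the sums of $A,B,A^*,B^*$, and put $z=y^*+(x-x^*)$. The pair $(x,z)$ is obtained by adding $x-x^*\ge0$ to both entries of $(x^*,y^*)$, so Eq. (1) gives $R(x,z)\le R(x^*,y^*)$. Both $y$ and $z$ are at least $a_q$, and $|y-z|=|(y-x)-(y^*-x^*)|\le\epsilon a_q$, so Eq. (1) also gives $R(z,y)\le1+\epsilon$. Since $\frac xy=\frac xz\cdot\frac zy$, and likewise for the reciprocals,

$$R(x,y)\le R(x,z)\,R(z,y)\le(1+\epsilon)\,R(x^*,y^*).\qquad ∎$$

*Proof of Theorem 2.* An optimal pair lies in $E_{q-2}$. By Lemma 3, a pair in the final list $L$ covers it with error $(q-2)\delta\le\epsilon a_q$. Both pairs are feasible, so Lemma 4 applies. ∎

**Remark** At this coarse scale, it matters which pair is kept. Take the numbers $1,1,30$ with $p=2$, $q=3$ and $\epsilon=2/5$, so that $\delta=4$. The only round produces the sums $(1,30)$, $(1,31)$ and $(2,30)$, which all fall in one group. Their ratios are $30$, $31$ and $15$, so only the last is acceptable. Maximizing $w(A)$ selects it, whereas maximizing $w(A)+w(B)$ might select the second.

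## 4 FPTAS for the Original Problem

Running Algorithm 1 for all $p<q$ already gives an FPTAS for the original problem. However, the analysis never uses the value of $a_p$, and it uses $\delta$ only as an upper bound on the width of a group. This allows a single run to do the work.

**Theorem 5.** *For every $0<\epsilon\le1$, the subset-sums ratio problem can be approximated within a factor of $1+\epsilon$ in $O(n^3/\epsilon)$ time.*

*Proof.* Start from $L=\{(\emptyset,\emptyset)\}$. For $i=1,\dots,n$, extend $L$ by all three moves in (2), without the condition $i<p$, and trim it with $\delta_i=\epsilon a_i/n$ in place of $\delta$. Return the best pair of nonempty sets produced in any extension step. The gaps in round $i$ lie in $[-na_i,na_i]$, so each round again takes $O(n^2/\epsilon)$ time.

Let $(A^*,B^*)$ be any pair of disjoint nonempty sets, named so that $q=\max(A^*\cup B^*)$ lies in $B^*$. Without trimming, the first $q-1$ rounds would produce $(A^*,B^*\setminus\{q\})$. In these rounds $\delta_i\le\epsilon a_q/n$, so the induction of Lemma 3 shows that afterwards some $(A,B)\in L$ covers this pair with error $\epsilon a_q$. Round $q$ produces $(A,B\cup\{q\})$, which covers $(A^*,B^*)$ with the same error. Its sets are nonempty, since $w(A)\ge w(A^*)>0$. By Lemma 4, its ratio is at most $1+\epsilon$ times that of $(A^*,B^*)$. ∎

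## 5 Conclusion

One trimming rule turns exhaustive search into an FPTAS for both versions of the subset-sums ratio problem. Nanongkai [3] also suggested an intermediate version, which prescribes only $\max(S_1\cup S_2)=q$. The proof of Theorem 5 handles it for all $q\ge2$ at once: record the best pair with $A\neq\emptyset$ and $q\in B$ produced in round $q$.

Our aim has been a short proof, and Bringmann's algorithm [6] remains much faster for the original problem. The pigeonhole arguments in [5, 6] may return sets that omit a prescribed element, so they do not directly apply to the restricted problem. It would be interesting to know whether that problem has an equally simple scheme whose running time is nearly linear in $n$.
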